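\documentclass[final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\ldet}{ldet}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\wt}{wt}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{The Limits of Sparsification\\ for Maximum-Entropy Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given a covariance matrix $C$ of order $n$, the maximum-entropy sampling problem
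(MESP) asks which $s$ indices give the largest principal minor. Tridiagonal masks
trade $C$ for a sparse matrix. We study how much must be lost in such a trade,
however the sparse matrix is chosen.

A \emph{surrogate} for $C$ is a positive-definite matrix whose principal
log-determinants, times a common multiplier $\omega\geq1$, approximate all of
those of $C$. Its error is measured per selected index. For matrices of condition
number at most $\kappa$, we determine the best worst-case error of surrogates with
$\bigO(n)$ nonzeros, up to an absolute constant factor. As $\kappa\to1$, it is
$\Theta((\kappa-1)^3)$, while sparse masks lose $\Theta((\kappa-1)^2)$. As
$\kappa\to\infty$, it is $\frac12\log\kappa-\Theta(\log\log\kappa)$, which is
asymptotically the error of a multiple of the identity. For $\omega=1$, the lower
bounds also hold when the inverse of the surrogate has planar support. Also for
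$\omega=1$, an error below a constant depending on $\kappa$ can require
$\Omega(n^{3/2})$ nonzeros, and $\Omega(n^2)$ if the surrogate has bounded norm.

Several sparse matrices can be used instead of one. For fixed $\kappa$ and any
fixed positive error, all $2^n$ log-determinants can be recovered from a constant
number of matrices with $\bigO(n^{2-\delta})$ nonzeros, where $\delta>0$. When
$\kappa$ is a large enough power of $n$, no encoding with $n(\log n)^{\bigO(1)}$
bits has constant error.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $C$ be a real symmetric positive-definite matrix, indexed by
$N_n:=\{1,\ldots,n\}$. For $S\subseteq N_n$, we write $C[S]$ for the principal
submatrix on $S$. We put $\ldet:=\log\det$, with value $0$ on the empty matrix. If
$C$ is the covariance matrix of a Gaussian vector, then $\ldet C[S]$ measures the
entropy of the coordinates in $S$. The most informative $s$ coordinates solve the
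\emph{maximum-entropy sampling problem} of \cite{SW},
\begin{equation}
z(C,s):=\max\left\{\ldet C[S] ~:~ S\subseteq N_n,\ |S|=s\right\}.
\tag{MESP}\label{MESP}
\end{equation}

\ref{MESP} is NP-hard \cite{KLQ}, and exact methods depend on upper bounds (see
\cite{FLbook}). Sparsity can help a great deal. Al-Thani and Lee \cite{ATL} solved
\ref{MESP} in polynomial time when the support graph of $C$ or $C^{-1}$ is a path,
or a spider with boundedly many legs. Faster algorithms appear in \cite{FL26}, and
the case of stars is NP-hard \cite{Ohsaka}. To bring sparsity to a dense $C$,
Al-Thani and Lee used a \emph{mask}, that is, a positive-semidefinite matrix $M$
with unit diagonal. By Oppenheim's inequality, passing from $C$ to the entrywise
product $C\circ M$ decreases no principal minor (see \cite{AL,BL,CFL}). A
tridiagonal mask therefore gives an easy instance whose value bounds $z(C,s)$.

This leads to a basic question: how faithfully can a sparse instance represent a
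dense one? A mask can only shrink entries. We allow any sparse matrix, found by
any amount of computation.

\begin{definition}
A \emph{surrogate} for $C$ is a pair $(\omega,B)$, where the \emph{multiplier}
$\omega\geq1$ is real and $B\succ0$ has order $n$. Its \emph{error} is the least
$\eta$ such that
\[
\left|\,\omega\ldet B[S]-\ldet C[S]\,\right|\leq\eta|S|
\quad\mbox{for all }S\subseteq N_n .
\]
\end{definition}

The multiplier has no effect on which sets are optimal for $B$. An equivalent
requirement is that $|\omega z(B[T],s)-z(C[T],s)|\leq\eta s$ for every candidate
set $T$ and every $s\leq|T|$. So a surrogate, like a mask, remains usable when the
budget changes or indices are deleted. It gives the upper bound
$\omega z(B,s)+\eta s$, whose gap is at most $2\eta s$. Conversely, a mask that
raises each $\ldet C[S]$ by at most $g|S|$ gives the surrogate
$(1,e^{-g/2}\,C\circ M)$, of error at most $g/2$.

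For $\kappa>1$, let $\cC_n(\kappa):=\{C: I_n\preceq C\preceq\kappa I_n\}$. A
rescaling of $C$ can be absorbed in $B$, so this class represents all matrices of
condition number at most $\kappa$. We write $\nnz(B)$ for the number of nonzeros
of $B$, and $\|B\|$ and $\|B\|_F$ for its spectral and Frobenius norms. Our main
object is
\begin{align*}
\eta^*(\kappa):=\inf\{\eta:{}&\mbox{ for some $d$ and all $n$, every
$C\in\cC_n(\kappa)$ has a surrogate}\\
&\mbox{ with error at most $\eta$ and $\nnz(B)\leq dn$}\}.
\end{align*}
The surrogate $(1,\sqrt\kappa I_n)$ ignores $C$ and shows that
$\eta^*(\kappa)\leq\frac12\log\kappa$.

The closest earlier results concern graphs. If $C$ is a graph Laplacian plus a
positive diagonal matrix, then spectral sparsifiers \cite{BSS} give surrogates
with $\bigO(n)$ nonzeros and any fixed positive error. See \cite{DPPR} for
sparsifiers that preserve the full determinant of such a matrix more accurately.
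This approach does not extend to all covariance matrices, because approximating a
general positive-semidefinite quadratic form takes $\Omega(n^2)$ bits
\cite{ACKQWZ}. Nor does that lower bound answer our question, because matrices
with the same principal minors can have very different quadratic forms. Random
projections preserve the minors of small sets \cite{MZ}, but they reduce the rank
and do not create zeros. We know of no earlier proof even that $\eta^*(\kappa)>0$.

In Section \ref{sec:masks}, we find the worst-case loss of sparse masks. It is the
same as that of the diagonal mask, and it has order $(\kappa-1)^2$ as $\kappa\to1$.

In Section \ref{sec:upper}, we construct surrogates with $\bigO(n)$ nonzeros whose
error is arbitrarily close to that of the best quadratic approximation of the
logarithm on $[1,\kappa]$. This has order $(\kappa-1)^3$ as $\kappa\to1$.

In Sections \ref{sec:bases} and \ref{sec:lower}, we prove our main result,
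Theorem \ref{thm:main}. The construction of Section \ref{sec:upper} is optimal up
to an absolute constant factor, for every $\kappa$, and
$\eta^*(\kappa)=\frac12\log\kappa-\Theta(\log\log\kappa)$ as $\kappa\to\infty$.
The hard matrices are explicit. For $\omega=1$, the lower bounds also cover all
$B$ such that $B^{-1}$ has planar support, which includes the paths and spiders of
\cite{ATL}. Still for $\omega=1$, an error below a constant depending on $\kappa$
forces $\nnz(B)=\Omega(\max\{n^{3/2},n^2/\|B\|\})$ on some instances.

In Section \ref{sec:several}, we drop the requirement that the entropies come from
one matrix. For fixed $\kappa$ and $\varepsilon>0$, a constant number of sparse
random roundings determine every $\ldet C[S]$ to within $\varepsilon|S|$. Together
they have $\bigO(n^{2-\delta})$ nonzeros, where
$\delta=\delta(\kappa,\varepsilon)>0$. We also show that no encoding of near-linear
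length can do this when $\kappa$ is a large enough power of $n$.

\section{Sparse masks}\label{sec:masks}

Our upper bounds are expressed through
\[
E_k(\kappa):=\min_{\deg\pi\leq k}\ \max_{1\leq t\leq\kappa}|\log t-\pi(t)| .
\]
If the polynomial $\pi$ attains this minimum and $C\in\cC_n(\kappa)$, then
\begin{equation}\label{eq:poly}
\left|\ldet C[S]-\tr\pi(C[S])\right|\leq E_k(\kappa)|S|,
\end{equation}
because the eigenvalues of $C[S]$ lie in $[1,\kappa]$. Such approximations of
log-determinants are standard (see \cite{PL}, for example).

We need a few facts about $E_k$. Clearly $E_0(\kappa)=\frac12\log\kappa$. Let
$\ell(t):=\frac{t-1}{\kappa-1}\log\kappa$ be the chord of the logarithm. The best
affine approximation of a concave function is a shifted chord, so
\begin{equation}\label{eq:E1}
2E_1(\kappa)=\max_{1\leq t\leq\kappa}\{\log t-\ell(t)\}=\log t^*-\ell(t^*),
\qquad t^*:=\frac{\kappa-1}{\log\kappa}.
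\end{equation}
Hence $2E_1(\kappa)\leq\log\kappa-\log\log\kappa$, and
$2E_1(\kappa)\sim(\kappa-1)^2/8$ as $\kappa\to1$. Finally, let
$r:=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Every $t\in[1,\kappa]$ has the form
$\frac14(\sqrt\kappa+1)^2(1+r^2+2r\cos\phi)$, and
$\log(1+r^2+2r\cos\phi)=-2\sum_{j\geq1}(-r)^j\cos(j\phi)/j$. Truncating this
series gives
\begin{equation}\label{eq:Ek}
E_k(\kappa)\leq2\sum_{j>k}\frac{r^j}{j}.
\end{equation}

\begin{proposition}\label{prop:masks}
For every $C\in\cC_n(\kappa)$, every mask $M$ and every $S$,
\[
\ldet(C\circ M)[S]-\ldet C[S]\leq2E_1(\kappa)|S|.
\]
For fixed $\kappa$ and $n$ a power of $2$, there are matrices $C\in\cC_n(\kappa)$
such that all masks with $\nnz(M)=o(n^2/\log n)$ satisfy
$\ldet(C\circ M)-\ldet C\geq(2E_1(\kappa)-o(1))n$.
\end{proposition}

\begin{proof}
By Hadamard's inequality and \eqref{eq:E1},
\[
\ldet(C\circ M)[S]\leq\sum_{i\in S}\log C_{ii}\leq\tr\ell(C[S])+2E_1(\kappa)|S|,
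\]
and $\tr\ell(C[S])\leq\ldet C[S]$.

For the second claim, let $H$ be the orthogonal Walsh--Hadamard matrix of order
$n$, and let $C:=H\Diag(\xi)H$. Here the $\xi_i\in\{1,\kappa\}$ are independent
with mean $t^*$. By Hoeffding's inequality and a union bound, for some outcome all
entries of $C-t^*I$ are $\bigO(\sqrt{(\log n)/n})$. The diagonal entries of $C$
have a common value $t=t^*+o(1)$, and $\ldet C=n\ell(t)$. The matrix $C\circ M$
has trace $nt$, and $C\circ M\succeq I$ by the Schur product theorem. For
$u\geq1$, we have $\log u\geq\log t+(u-t)/t-(u-t)^2/2$. Therefore
\[
\ldet(C\circ M)\geq n\log t-\tfrac12\|C\circ M-tI\|_F^2=n\log t-o(n).\qedhere
\]
\end{proof}

\section{Sparse surrogates}\label{sec:upper}

A sparse mask loses the combined effect of many small covariances. A surrogate can
recover it by enlarging a few of them. We use the theorem of Batson, Spielman and
Srivastava \cite{BSS}: for $0<\theta<1$, every nonnegatively weighted graph on $n$
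vertices, with Laplacian $L$, has a reweighted subgraph with $\bigO(n/\theta^2)$
edges whose Laplacian $L'$ satisfies
$(1-\theta)L\preceq L'\preceq(1+\theta)L$.

\begin{theorem}\label{thm:upper}
For $\varepsilon>0$, every $C\in\cC_n(\kappa)$ has a surrogate $(\omega,B)$ with
error at most $E_2(\kappa)+\varepsilon$ and
$\nnz(B)=\bigO\big(n+n(\log\kappa)^2/\varepsilon^2\big)$.
\end{theorem}

\begin{proof}
Let $\pi$ attain $E_2(\kappa)$, and let $-c$ be its coefficient of $t^2$. By the
alternation theorem, $\pi$ agrees with the logarithm at three points. The
logarithm is strictly concave, so $c>0$. Let $W_{ij}:=cC_{ij}^2$ for $i\neq j$,
and let $W_{ii}:=0$. If $x$ is the indicator vector of $S$, then
\[
\tr\pi(C[S])=\sum_{i\in S}\pi(C_{ii})-x^\T Wx .
\]

We view $W$ as a weighted graph and bound its degrees. On $[1,\kappa]$ we have
$|\pi-\frac12\log\kappa|\leq\log\kappa$. The second difference of $\pi$ at
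$1,\frac{\kappa+1}2,\kappa$ then gives $c(\frac{\kappa-1}2)^2\leq2\log\kappa$. The
rows of $C-\frac{\kappa+1}2I$ have length at most $\frac{\kappa-1}2$. So each
weighted degree is at most $2\log\kappa$.

Sparsify $W$ with $\theta:=\min\{\frac12,\varepsilon/(8\log\kappa)\}$, obtaining
$W'$. Each weighted degree and each cut weight changes by a relative amount of at
most $\theta$. Now $x^\T Wx$ is the total degree of $S$ minus the weight of its
cut, and both terms are at most $2|S|\log\kappa$. Hence
\[
|x^\T(W-W')x|\leq\tfrac\varepsilon2|S|,\qquad x^\T W'x\leq3|S|\log\kappa .
\]

Finally, define
\[
G_{ij}:=\sqrt{2W'_{ij}/\omega},\qquad
D:=\Diag\big(e^{\pi(C_{ii})/(2\omega)}\big),\qquad B:=D(I+G)D .
\]
Because $\|G\|_F^2\leq6n(\log\kappa)/\omega$, we can choose $\omega\geq1$ so that
$\|G\|\leq\min\{\frac12,\varepsilon/(12\log\kappa)\}$. Then $B\succ0$. For
$|u|\leq\frac12$, we have $|\log(1+u)-u+u^2/2|\leq|u|^3$. We apply this to the
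eigenvalues of $G[S]$, using $\tr G[S]=0$ and $\omega\tr G[S]^2=2x^\T W'x$. We get
\[
\Big|\omega\ldet B[S]-\sum_{i\in S}\pi(C_{ii})+x^\T W'x\Big|
\leq2\|G\|\,x^\T W'x\leq\tfrac\varepsilon2|S| .
\]
Together with \eqref{eq:poly}, this proves the result.
\end{proof}

This surrogate uses a large multiplier. Its support need not be a path, so we make
no claim that its \ref{MESP} is easy. It retains only the first two moments of the
spectrum of each $C[S]$. We show next that no surrogate of linear size does much
better in the worst case.

\section{Three orthonormal bases}\label{sec:bases}

We construct a matrix and two random index sets. Their entropies are far apart,
but every fixed set of indices lies in the two with almost the same probability.
The ingredients come from other areas. The bases are from the Kerdock construction
(see \cite{CCKS}), and the sign in \eqref{eq:sign} is the one behind parity
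arguments in quantum mechanics \cite{Mermin}. Hiding a Fourier correlation from
local tests is an idea of Aaronson \cite{Aaronson}.

Let $m:=4^h$ with $h\geq1$, and let $V:=\mathbb{F}_2^h\times\mathbb{F}_2^h$. For
$u=(u',u'')\in V$, put $\bar u:=(u'',u')$ and $Q(u):=u'\cdot u''$. Then
\[
Q(u+v)=Q(u)+Q(v)+u\cdot\bar v,\qquad v\cdot\bar v=0 .
\]
Define orthogonal matrices indexed by $V$ through
$H_{uv}:=(-1)^{u\cdot v}/\sqrt m$ and $D:=\Diag((-1)^{Q(u)})$. Let
\[
F:=\tfrac1{\sqrt3}\left(\,I\ \ H\ \ DH\,\right),\qquad R:=I-F^\T F .
\]
Because $FF^\T=I$, the matrix $R$ is an orthogonal projection of order $3m$ and
rank $2m$. We index it by $\{1,2,3\}\times V$. For $v\in V\setminus\{0\}$ and
$\tau=\pm1$, let
\begin{align*}
S(v,\tau):={}&\{(1,u):u\cdot\bar v=0\}\cup\{(2,u):u\cdot v=0\}\\
&\cup\{(3,u):(-1)^{u\cdot v+Q(v)}=\tau\}.
\end{align*}
This set has $3m/2$ elements.

\begin{lemma}\label{lem:spectra}
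The eigenvalues of $R[S(v,+1)]$ are $0,\frac23,1$, in proportions
$\frac16,\frac12,\frac13$. The eigenvalues of $R[S(v,-1)]$ are $\frac13,1$, in
proportions $\frac12,\frac12$.
\end{lemma}

\begin{proof}
Let $Z:=\Diag((-1)^{u\cdot\bar v})$, and let $X$ be the permutation matrix of
$u\mapsto u+v$. These symmetric involutions commute, because $v\cdot\bar v=0$. The
identity for $Q(u+v)$ gives
\begin{equation}\label{eq:sign}
DXD=(-1)^{Q(v)}XZ .
\end{equation}
Column $u$ of $H$ is an eigenvector of $X$ with eigenvalue $(-1)^{u\cdot v}$. So
column $u$ of $DH$ is an eigenvector of $XZ$ with eigenvalue
$(-1)^{u\cdot v+Q(v)}$. Let $F_S$ consist of the columns of $F$ in $S:=S(v,\tau)$.
From each of the three bases, $S$ selects a basis of an eigenspace, and so
\[
F_SF_S^\T=\frac13\left(\frac{I+Z}2+\frac{I+X}2+\frac{I+\tau XZ}2\right).
\]
Because $v\neq0$, the matrices $X$, $Z$ and $XZ$ have trace zero. Thus the four
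joint eigenspaces of $X$ and $Z$ all have dimension $m/4$. On these spaces,
$F_SF_S^\T$ takes the values $1,\frac13,\frac13,\frac13$ if $\tau=+1$, and
$\frac23,\frac23,\frac23,0$ if $\tau=-1$. The matrix $F_S^\T F_S=I-R[S]$ has the
same nonzero eigenvalues, and it has order $3m/2$.
\end{proof}

So one choice of $\tau$ gives a singular submatrix and the other does not.
Kronecker powers amplify this difference. For $p\geq1$, let $n:=(3m)^p$ and
\[
C_{m,p}:=I+(\kappa-1)R^{\otimes p}\in\cC_n(\kappa).
\]
With $v_1,\ldots,v_p$ independent and uniform on $V\setminus\{0\}$, let
\[
S^\pm:=S(v_1,\pm1)\times\cdots\times S(v_p,\pm1),
\]
where all of the signs agree. Both sets have $n/2^p$ elements.

\begin{lemma}\label{lem:gap}
There is a number $\gamma_p(\kappa)\leq\log\kappa$, independent of $m$ and of the
$v_j$, such that
$\ldet C_{m,p}[S^-]-\ldet C_{m,p}[S^+]=\gamma_p(\kappa)\,n/2^p$. Moreover,
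\begin{align*}
\gamma_1(\kappa)&=\frac16\log\left(1+\frac{(\kappa-1)^3(\kappa+1)}{(2\kappa+1)^3}\right),\\
\gamma_p(\kappa)&\geq\left(1-(5/6)^p\right)\log\kappa-\frac p2\log3 .
\end{align*}
\end{lemma}

\begin{proof}
A uniformly chosen eigenvalue $\xi^\pm$ of $R^{\otimes p}[S^\pm]$ is a product of
$p$ independent samples from the corresponding distribution in
Lemma \ref{lem:spectra}. So
\[
\gamma_p(\kappa)=\Ex\log(1+(\kappa-1)\xi^-)-\Ex\log(1+(\kappa-1)\xi^+),
\]
and both expectations lie in $[0,\log\kappa]$. For $p=1$, the difference is
$\frac16\log\big(\kappa(\kappa+2)^3/(2\kappa+1)^3\big)$, which is the stated
value. In general, $1+(\kappa-1)\xi^-\geq\kappa\xi^-$ and
$\Ex\log\xi^-=-\frac p2\log3$. On the other hand, $\xi^+$ is nonzero only with
probability $(5/6)^p$.
\end{proof}

Every function $q$ on the subsets of $N_n$ is a unique multilinear polynomial in
the indicator vector $x$ of the subset. Its \emph{weight} $\wt(q)$ is the sum of
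the absolute values of its nonconstant coefficients. Replacing $x_i^2$ by $x_i$
cannot increase such a sum. So, expanding over closed walks, we see that if $G$
has absolute row sums at most $\rho$, then
\begin{equation}\label{eq:walks}
\wt\big(S\mapsto\tr G[S]^k\big)\leq n\rho^k\qquad(k\geq0).
\end{equation}

\begin{lemma}\label{lem:bias}
For every $q$, we have
$|\Ex q(S^-)-\Ex q(S^+)|\leq p\wt(q)/(\sqrt m-1)$.
\end{lemma}

\begin{proof}
It is enough to consider a monomial $\prod_{i\in T}x_i$. First let $p=1$. Then
$x_i=(1+\chi_i)/2$, where $\chi_i$ is $(-1)^{\bar u\cdot v}$, $(-1)^{u\cdot v}$ or
$\tau(-1)^{u\cdot v+Q(v)}$, for $i=(1,u)$, $(2,u)$ or $(3,u)$, respectively. So
the monomial is the average of $\prod_{i\in T'}\chi_i$ over all $T'\subseteq T$.

If $T'$ has an even number of indices of the third kind, then its term does not
depend on $\tau$. At most half of the terms remain, and each has the form
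$\tau(-1)^{Q(v)+a\cdot v}$ for some $a\in V$. Summing first over $v'$ gives
\[
\sum_{v\in V}(-1)^{Q(v)+a\cdot v}=(-1)^{Q(a)}\sqrt m .
\]
So the mean of such a term over $v\neq0$ has absolute value at most
$(\sqrt m+1)/(m-1)=1/(\sqrt m-1)$. This settles $p=1$.

For general $p$, a set $T$ lies in a product set exactly when each projection of
$T$ lies in the corresponding factor. So the expectation of a monomial is a
product of $p$ numbers in $[0,1]$. Each of them changes by at most $1/(\sqrt m-1)$
when the sign changes.
\end{proof}

\section{Lower bounds for surrogates}\label{sec:lower}

We now show that a sparse surrogate yields a polynomial of small weight. That
log-determinants of sparse matrices are often local quantities is a familiar idea
(see \cite{Lyons}). The difficulty here is that $B$ may be nearly singular and
$\omega$ may be huge. We use the accuracy of the surrogate on \emph{all} subsets
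to control both. The proof is in Appendix 1.

\begin{lemma}\label{lem:local}
For $\kappa>1$, $d\geq1$ and $\delta>0$, there is a
$\Gamma=\Gamma(\kappa,d,\delta)$ with the following property. Let $(\omega,B)$ be
a surrogate for $C\in\cC_n(\kappa)$ with error $\eta\leq\log\kappa$. Suppose that
one of the following holds:
\begin{itemize}
\item[(a)] $\nnz(B)\leq dn$;
\item[(b)] $\omega=1$, $\nnz(B^{-1})\leq dn$ and $\tr B^{-1}\leq dn$;
\item[(c)] $\omega=1$, and the support graph of $B^{-1}$ is planar.
\end{itemize}
Then there is a $q$ with $\wt(q)\leq\Gamma n$ such that
$|q(S)-\ldet C[S]|\leq\eta|S|+\delta n$ for all $S$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Fix $\kappa>1$, $p\geq1$, $d\geq1$ and $\varepsilon>0$. For all large enough
$m=4^h$, every surrogate for $C_{m,p}$ that satisfies (a), (b) or (c) has error at
least $\frac12\gamma_p(\kappa)-\varepsilon$.
\end{theorem}

\begin{proof}
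We may assume that the error $\eta$ is at most $\log\kappa$. Take $q$ from
Lemma \ref{lem:local}, with $\delta:=\varepsilon/2^{p+1}$. By
Lemmas \ref{lem:gap} and \ref{lem:bias},
\[
\gamma_p(\kappa)\frac n{2^p}\leq2\eta\frac n{2^p}+2\delta n+\frac{p\,\Gamma n}{\sqrt m-1}.
\]
Because $\Gamma$ does not depend on $m$, the result follows for large $m$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $\kappa>1$,
\[
\frac1{12}\log\left(1+\frac{(\kappa-1)^3(\kappa+1)}{(2\kappa+1)^3}\right)
\leq\eta^*(\kappa)\leq E_2(\kappa).
\]
Furthermore:
\begin{itemize}
\item[(i)] as $\kappa\to1$, we have
$\frac1{162}-o(1)\leq\eta^*(\kappa)/(\kappa-1)^3\leq\frac1{96}+o(1)$;
\item[(ii)] as $\kappa\to\infty$, we have
$\eta^*(\kappa)=\frac12\log\kappa-\Theta(\log\log\kappa)$;
\item[(iii)] there is an absolute constant $c>0$ such that
$\eta^*(\kappa)\geq cE_2(\kappa)$ for all $\kappa>1$.
\end{itemize}
\end{theorem}

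\begin{proof}
Theorems \ref{thm:upper} and \ref{thm:lower} give
$\frac12\gamma_p(\kappa)\leq\eta^*(\kappa)\leq E_2(\kappa)$ for every $p$. Taking
$p=1$ gives the displayed bounds. Then (i) follows from \eqref{eq:Ek}, because
$r\sim(\kappa-1)/4$.

For (ii), take $p:=\lceil\log\log\kappa/\log(6/5)\rceil$. By Lemma \ref{lem:gap}
and \eqref{eq:E1},
\[
\log\kappa-1-\frac p2\log3\leq2\eta^*(\kappa)\leq2E_1(\kappa)
\leq\log\kappa-\log\log\kappa .
\]

These estimates bound $\eta^*/E_2$ away from zero near $1$ and near $\infty$. On a
compact subinterval of $(1,\infty)$, the ratio is at least the positive continuous
function $\gamma_1(\kappa)/\log\kappa$. This proves (iii).
\end{proof}

\begin{example}
Fifteen of the test matrices in \cite{ATL} have condition numbers between $3.4$
and $5.4$, so consider $\kappa=5$. By Proposition \ref{prop:masks}, the worst-case
gap of sparse masks is about $0.313$ per selected index. By
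Theorem \ref{thm:main} and \eqref{eq:Ek}, the corresponding gap $2\eta^*(5)$ for
surrogates of linear size lies between $0.042$ and $0.106$.
\end{example}

Next we ask how dense a surrogate must be if its error is to be small. We first
record that an accurate surrogate has little trace above $\kappa$. The proof is in
Appendix 1.

\begin{lemma}\label{lem:trunc}
For $\kappa>1$ and $\theta>0$, there is an $\eta_1>0$ such that the following holds
for all $m$. If $(1,B)$ is a surrogate for $C_{m,1}$ with error at most $\eta_1$,
then $B=B'+L$, where $0\preceq B'\preceq\kappa I$, $L\succeq0$ and
$\tr L\leq\theta n$.
\end{lemma}

\begin{theorem}\label{thm:dense}
For every $\kappa>1$, there are $\eta_0,c>0$ such that the following holds for all
large enough $m=4^h$, with $n=3m$. Every surrogate $(1,B)$ for $C_{m,1}$ with error
at most $\eta_0$ satisfies
\[
\nnz(B)\geq c\,\max\left\{n^{3/2},\ n^2/\|B\|\right\}.
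\]
\end{theorem}

\begin{proof}
Let $C:=C_{m,1}$ and $a:=(\kappa-1)^3/54$. For a matrix $G$, define
\[
\partial_j(G):=\Ex\tr G[S^-]^j-\Ex\tr G[S^+]^j .
\]
The two distributions in Lemma \ref{lem:spectra} have moments
$\frac23,\frac59,\frac{13}{27}$ and $\frac23,\frac59,\frac{14}{27}$. So
$\partial_1(C)=\partial_2(C)=0$ and $\partial_3(C)=an$. We will show that the
surrogate must reproduce a part of this third difference. Put
\begin{gather*}
t:=\frac a{3\kappa^4},\qquad
\theta:=\min\left\{\frac{t^2a}{24},\frac a{12\kappa^2}\right\},\\
\eta_0:=\min\left\{\frac{t^3a}{24},\,\log\kappa,\,\eta_1\right\},
\end{gather*}
with $\eta_1$ and the splitting $B=B'+L$ taken from Lemma \ref{lem:trunc}.

For $G\succeq0$, let
\begin{equation}\label{eq:phi}
\varphi_G(S):=\ldet(I+tG[S])=\log\sum_{T\subseteq S}t^{|T|}\det G[T].
\end{equation}
Comparing the sums term by term, we get
$|\varphi_B(S)-\varphi_C(S)|\leq\eta_0|S|$. Also,
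$0\leq\varphi_B(S)-\varphi_{B'}(S)\leq t\tr L$. Recall that $|S^\pm|=n/2$. So the
values of $\Ex\varphi_G(S^-)-\Ex\varphi_G(S^+)$ at $G=B'$ and at $G=C$ differ by
at most $(\eta_0+t\theta)n\leq t^3an/12$.

For $u\geq0$, we have $0\leq u-u^2/2+u^3/3-\log(1+u)\leq u^4/4$. Both $B'$ and $C$
have norm at most $\kappa$. So replacing the logarithm by this cubic changes the
comparison by at most $(t\kappa)^4n/4=t^3an/12$. Hence
\[
\frac{t^3}3\,|\partial_3(B')-an|\leq\frac{t^3an}6+t|\partial_1(B')|
+\frac{t^2}2|\partial_2(B')| .
\]
The functions $\tr B'[S]$ and $\tr B'[S]^2$ have weights at most $\kappa n$ and
$\kappa^2n$. By Lemma \ref{lem:bias}, the last two terms are $\bigO(\sqrt n)$. So
$\partial_3(B')\geq an/3$ for large $n$.

Now write $\tr B'[S]^3=q(S)-\tr(L[S]B'[S]^2)$, where
\[
q(S):=\tr(B[S]B'[S]^2)=\sum_{i,j,k}B_{ij}B'_{jk}B'_{ki}\,x_ix_jx_k .
\]
The subtracted term lies in $[0,\kappa^2\theta n]$, so
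$\Ex q(S^-)-\Ex q(S^+)\geq an/4$. The rows of $B'$ have length at most $\kappa$,
so $\wt(q)\leq\kappa^2\sum_{i,j}|B_{ij}|$ by the Cauchy--Schwarz inequality. For
large $n$, we have $1/(\sqrt m-1)\leq2/\sqrt n$, and Lemma \ref{lem:bias} gives
\[
\sum_{i,j}|B_{ij}|\geq\frac a{8\kappa^2}\,n^{3/2}.
\]
Accuracy on singletons gives $B_{ii}\leq\kappa^2$, and hence
$|B_{ij}|\leq\kappa^2$. This proves the first bound. The second follows from
$(\sum_{i,j}|B_{ij}|)^2\leq\nnz(B)\|B\|_F^2\leq\nnz(B)\,\|B\|\,\kappa^2n$.
\end{proof}

\begin{remark}
We do not know whether $\eta^*(\kappa)=E_2(\kappa)$. Nor do we know whether the
trace condition in (b) can be dropped from Theorem \ref{thm:lower}.
\end{remark}

\section{Several sparse matrices}\label{sec:several}

Theorem \ref{thm:dense} might suggest that an accurate description of all of the
entropies needs about $n^2$ numbers. For fixed $\kappa$, this is not so. We round
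the entries at random, in the manner of \cite{AHK}. One rounding is very far from
the original in norm. But if we use an independent rounding for each factor of a
matrix power, then the noise cancels in the trace. Related estimators for the
spectral moments of a single matrix appear in \cite{LNW,KO}. The point here is that
one choice of the roundings serves all $2^n$ submatrices.

\begin{theorem}\label{thm:sketch}
Fix $\kappa>1$, an integer $k\geq1$ and $\varepsilon>0$. There are constants
$a_0,\ldots,a_k$ such that the following holds for all large enough $n$. For each
$C\in\cC_n(\kappa)$, a randomized procedure using $\bigO(kn^2)$ operations produces
matrices $A_1,\ldots,A_k$ that, with probability at least $2/3$, satisfy
\[
\sum_{l=1}^k\nnz(A_l)\leq4k\,n^{2-\frac1{k+1}}\log n
\]
and, for all $S\subseteq N_n$ simultaneously,
\[
\Big|\ldet C[S]-a_0|S|-\sum_{j=1}^ka_j\tr\big(A_1[S]\cdots A_j[S]\big)\Big|
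\leq(E_k(\kappa)+\varepsilon)|S| .
\]
\end{theorem}

\begin{proof}
Let $A:=(2C-(\kappa+1)I)/(\kappa-1)$. Then $\|A\|\leq1$, so the absolute row and
column sums of $A$ are at most $\sqrt n$. By \eqref{eq:poly}, there are $a_j$,
depending only on $k$ and $\kappa$, such that $\sum_{j=0}^ka_j\tr A[S]^j$ is within
$E_k(\kappa)|S|$ of $\ldet C[S]$.

Let $b:=n^{1/(k+1)}$ and $\sigma:=b/(\sqrt n\log n)$. To form $A_l$, round each
entry of $A$ to one of the two adjacent integer multiples of $\sigma$, without
bias. All roundings are independent, so $A_l$ need not be symmetric. Entry $(i,j)$
is nonzero with probability at most $|A_{ij}|/\sigma$. So
$\Ex\nnz(A_l)\leq n^2(\log n)/b$, and the bound on nonzeros holds with probability
at least $3/4$.

The matrix Bernstein inequality \cite[Theorem 1.6]{Tropp} has the following
special case. Suppose that an order-$n$ matrix $G$ has independent centered
entries, bounded by $1$ in absolute value, whose variances sum to at most $w$ in
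each row and column. Then
\[
\Pr(\|G\|\geq u)\leq2n\exp\left(-\frac{u^2/2}{w+u/3}\right).
\]
Entry $(i,j)$ of $A_l-A$ has variance at most $\sigma|A_{ij}|$, so we can take
$w=b/\log n$. With $u=3\sqrt b$, we find that $\|A_l\|\leq4\sqrt b$ for all $l$,
with probability $1-o(1)$.

For $1\leq j\leq k$, telescoping gives
\[
\tr\big(A_1[S]\cdots A_j[S]\big)-\tr A[S]^j
=\sum_{l=1}^j\tr\big((A_l-A)[S]\,W_{jl}\big),
\]
where $W_{jl}:=A[S]^{j-l}A_1[S]\cdots A_{l-1}[S]$. Condition on
$A_1,\ldots,A_{l-1}$, and suppose that they obey the norm bound. Then
\[
\sigma^2\|W_{jl}\|_F^2\leq\sigma^2(16b)^{k-1}|S|=\frac{16^{k-1}|S|}{(\log n)^2}.
\]
Each entry of $A_l-A$ ranges over an interval of length $\sigma$. So, for fixed
$\theta>0$ and large $n$, Hoeffding's inequality gives
\[
\Pr\Big(\big|\tr\big((A_l-A)[S]\,W_{jl}\big)\big|>\theta|S|\Big)
\leq2\exp\left(-\frac{2\theta^2|S|(\log n)^2}{16^{k-1}}\right)\leq2n^{-2|S|}.
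\]
The sum of these bounds over $j$, $l$ and nonempty $S$ is at most
$2k^2((1+n^{-2})^n-1)=o(1)$. It remains to choose $\theta$ so that
$\theta\sum_jj|a_j|\leq\varepsilon$.
\end{proof}

For $\varepsilon\leq1$ and $k:=\lceil\sqrt\kappa\log(4/\varepsilon)\rceil$,
inequality \eqref{eq:Ek} gives $E_k(\kappa)\leq\varepsilon$, because
$r\leq e^{-2/\sqrt\kappa}$ and $1-r\geq1/\sqrt\kappa$. Each nonzero of $A_l$ is
specified by $\bigO(\log n)$ bits. So $\bigO(n^{2-\delta})$ bits determine every
$\ldet C[S]$ to within $2\varepsilon|S|$, for any $\delta<1/(k+1)$.

\begin{remark}
The traces can also be estimated quickly. Let
$G:=\sum_{j\geq1}a_jA_1[S]\cdots A_j[S]$, and let $y$ be a random sign vector, as
in \cite{Hutchinson}. Then $y^\T Gy$ has mean $\tr G$. Under the norm bound in the
proof, its variance is at most $2\|G\|_F^2=\bigO(|S|\,n^{k/(k+1)})$. This is
$o(|S|^2)$ when $|S|=\Omega(n)$. For such $S$, one entropy estimate costs $k$
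sparse matrix--vector products, which is less than the cost of reading $C[S]$.
\end{remark}

Finally, we consider arbitrary representations. An \emph{encoding} of
$\cC_n(\kappa)$ with error $\eta$ assigns to each $C$ a bit string of a fixed
length, from which every $\ldet C[S]$ is determined to within $\eta|S|$. We use
the following result of \cite{FLNRRS}. For some $c_0>0$ and infinitely many $m$,
there is a bipartite graph with $m$ vertices on each side whose edges can be
partitioned into $m^{\Omega(1/\log\log m)}$ induced matchings, each having at least
$c_0m$ edges. These graphs were used in \cite{GKK} to limit the compression of
matching problems.

\begin{theorem}\label{thm:bits}
There are absolute constants $b,c>0$ such that, for infinitely many $n$, every
encoding of $\cC_n(n^b)$ with error at most $\log n$ has length at least
$n^{1+c/\log\log n}$.
\end{theorem}

\begin{proof}
Take such a graph, and let $\mu$ be its number of edges. Put $n:=2m$,
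$\Lambda:=n^{32/c_0}$ and $b:=2+32/c_0$. We identify each set $Y$ of edges with its
$m\times m$ zero--one matrix, and we define
\[
F^Y:=(\,I\ \ Y\,),\qquad C^Y:=I+\Lambda(F^Y)^\T F^Y\in\cC_n(\Lambda n^2).
\]
The product of the nonzero eigenvalues of an integer positive-semidefinite matrix
is at least $1$. So, for every set $S$ of columns,
\[
0\leq\ldet C^Y[S]-\rank(F^Y_S)\log\Lambda\leq n\log n .
\]

Let $J$ be a subset of one of the induced matchings. Let $S$ consist of the columns
of $I$ for the rows that $J$ does not cover, together with the columns of $Y$ that
$J$ covers. Then $|S|=m$. Because the matching is induced,
$\rank(F^Y_S)=m-|J|+|J\cap Y|$.

Suppose that $C^Y$ and $C^{Y'}$ receive the same string. Their log-determinants on
$S$ differ by at most $n\log n$, and so
\[
\big||J\cap Y|-|J\cap Y'|\big|\leq\frac{2n\log n}{\log\Lambda}=\frac{c_0m}8 .
\]
Take for $J$ the part of a matching in $Y\setminus Y'$, and then the part in
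$Y'\setminus Y$. We see that $Y$ and $Y'$ differ on at most a quarter of each
matching, and hence on at most $\mu/4$ edges. A Hamming ball of radius $\mu/4$ has
at most $2^{0.82\mu}$ points. There are $2^\mu$ choices of $Y$, so the length is at
least $0.18\mu=n^{1+\Omega(1/\log\log n)}$.
\end{proof}

For fixed $\kappa$ and small fixed error, we do not know whether encodings of
near-linear length exist.

\section*{Appendix 1: Deferred proofs}

\subsection*{Proof of Lemma \ref{lem:local}}

\noindent
We prove the statement with $6\delta$ in place of $\delta$, which is enough. A
``constant'' may depend only on $\kappa$, $d$ and $\delta$. Write
$f(S):=\ldet C[S]$. We begin with three observations.

First, all conditional variances of $C$ lie in $[1,\kappa]$. So
\begin{equation}\label{eq:lip}
0\leq f(S)-f(T)\leq|S\setminus T|\log\kappa\qquad(T\subseteq S).
\end{equation}
Accuracy on singletons gives $-\log\kappa\leq\omega\log B_{ii}\leq2\log\kappa$. In
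particular, $|B_{ij}|\leq\kappa^2$ for all $i,j$.

Second, we can add a small multiple of the identity to $B$. For $\nu>0$,
\eqref{eq:lip} gives
\[
\det(B[S]+\nu I)=\sum_{T\subseteq S}\nu^{|S\setminus T|}\det B[T]
\leq(1+\nu)^{|S|}e^{(f(S)+\eta|S|)/\omega}.
\]
Therefore
\begin{equation}\label{eq:nugget}
f(S)-\eta|S|\leq\omega\ldet(B[S]+\nu I)\leq f(S)+\eta|S|+\omega\nu n .
\end{equation}

Third, we have the following.

\smallskip
\noindent\emph{Claim.} Let $G\succeq0$ be indexed by $U\subseteq N_n$, with
absolute row sums at most $\rho$, and let $\nu,\delta'>0$. Then
$S\mapsto\ldet(G[S\cap U]+\nu I)$ is within $\delta'n$ of a polynomial $q$ such
that $\deg q$ and $\wt(q)/n$ are bounded in terms of $\rho$, $\nu$ and $\delta'$.

\smallskip
\noindent
To see this, choose a polynomial $\pi$ within $\delta'$ of $\log(t+\nu)$ on
$[0,\rho]$. Put $q(S):=\tr\pi(G[S\cap U])$, and apply \eqref{eq:walks}.

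\medskip
In the first two cases below, let $\Delta:=\lceil d(\log\kappa)/\delta\rceil$.

\medskip
\noindent Case (a).
Let $U$ index the rows of $B$ that have at most $\Delta$ nonzeros. At most
$dn/\Delta$ indices lie outside $U$, so $|f(S)-f(S\cap U)|\leq\delta n$. It is
therefore enough to approximate $f$ on the subsets $S$ of $U$. Let
$\omega_0:=24\Delta^2\log\kappa$.

Suppose that $\omega<\omega_0$. We use \eqref{eq:nugget} with
$\nu:=\delta/\omega_0$. We then apply the Claim to $B[U]$, with
$\rho:=\Delta\kappa^2$ and $\delta':=\delta/\omega_0$, and multiply the polynomial
by $\omega$.

Suppose instead that $\omega\geq\omega_0$. Let $I+G$ be the correlation matrix of
$B[U]$. Accuracy on singletons and pairs gives
\[
\omega G_{ij}^2\leq-\omega\log(1-G_{ij}^2)
=\omega\log B_{ii}+\omega\log B_{jj}-\omega\ldet B[\{i,j\}]\leq6\log\kappa
\]
for $i\neq j$. So the absolute row sums of $G$ are at most
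$\rho:=\Delta\sqrt{6(\log\kappa)/\omega}\leq\frac12$. For $S\subseteq U$,
\[
\omega\ldet B[S]=\sum_{i\in S}\omega\log B_{ii}
+\omega\sum_{k\geq2}\frac{(-1)^{k+1}}k\tr G[S]^k .
\]
By \eqref{eq:walks}, this function has weight at most
$2n\log\kappa+\omega n\rho^2=(2+6\Delta^2)n\log\kappa$. We take it as $q$.

\medskip
\noindent Case (b).
Let $P:=B^{-1}$. Let $W$ index the rows of $P$ that have more than $\Delta$
nonzeros or a diagonal entry above $\Delta$, and let $U:=N_n\setminus W$. Then
$|W|\log\kappa\leq2\delta n$. With $T:=U\setminus S$, Jacobi's identity for
complementary minors gives
\[
\ldet B+\ldet P[T]=\ldet B[S\cup W].
\]
By \eqref{eq:lip}, this is within $\eta|S|+4\delta n$ of $f(S)$. Let
$\nu:=\delta/\kappa^2$. Because $P[T]^{-1}\preceq B[T]$,
\[
0\leq\ldet(P[T]+\nu I)-\ldet P[T]\leq\nu\tr P[T]^{-1}\leq\delta n .
\]
Apply the Claim to $P[U]$, with $\rho:=\Delta^2$ and $\delta':=\delta$. This gives
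a polynomial of constant degree in the variables $1-x_i$. Expanding it in the
$x_i$ multiplies its weight by at most a constant. The constant term $\ldet B$
does not contribute to the weight.

\medskip
\noindent Case (c).
Let $P:=B^{-1}$ and $\nu:=\delta$. Choose a constant $\alpha>0$ with
\[
\alpha\log\kappa\leq\delta,\qquad
\alpha\log\left(1+\frac{\kappa^2}{\nu\alpha}\right)\leq\delta .
\]
By \cite{LT}, for every $b\geq1$, deleting $\bigO(n/\sqrt b)$ suitable vertices
from an $n$-vertex planar graph leaves components with at most $b$ vertices each.
So, for a constant $b$, we can do this to the support graph of $P$ by deleting a
set $W$ with $|W|\leq\alpha n$. Let $U:=N_n\setminus W$. As in Case (a), it is
enough to consider $S\subseteq U$.

The Schur-complement formula gives $B[U]=G+L$, where $G:=P[U]^{-1}$, $L\succeq0$
and $\rank L\leq\alpha n$. Also $\tr L\leq\kappa^2n$. By concavity of the
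logarithm,
\[
0\leq\ldet(B[S]+\nu I)-\ldet(G[S]+\nu I)
\leq\alpha n\log\left(1+\frac{\kappa^2}{\nu\alpha}\right)\leq\delta n .
\]
The matrix $G$ is block diagonal, with blocks of order at most $b$ and entries at
most $\kappa^2$ in absolute value. Now use \eqref{eq:nugget}, and the Claim with
$\rho:=b\kappa^2$ and $\delta':=\delta$.
\hfill\qed

\subsection*{Proof of Lemma \ref{lem:trunc}}

\noindent
Let $\mu$ be the eigenvalue distribution of $B$. Obtain $B'$ by lowering to
$\kappa$ each eigenvalue that exceeds it, and let $L:=B-B'$. Then
\[
\frac{\tr L}n=\int u\,d\mu-\int\min\{u,\kappa\}\,d\mu .
\]
For every $m$, the eigenvalue distribution $\mu_0$ of $C_{m,1}$ has mass $\frac13$
at $1$ and mass $\frac23$ at $\kappa$. If the error is $\eta$, then accuracy on
singletons and the expansion \eqref{eq:phi} give
\begin{gather*}
\int u\,d\mu\leq e^\eta\int u\,d\mu_0,\\
\left|\int\log(1+tu)\,d\mu-\int\log(1+tu)\,d\mu_0\right|\leq\eta
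\quad\mbox{for all }t>0 .
\end{gather*}

If the lemma fails, then there is a sequence of surrogates, with errors tending to
zero, for which $\tr L>\theta n$. Their distributions $\mu_j$ have bounded means.
So a subsequence converges weakly to a probability measure $\mu_\infty$ on
$[0,\infty)$, and $\log(1+tu)$ is uniformly integrable along it. Thus $\mu_\infty$
and $\mu_0$ give the same integral to $\log(1+tu)$, for every $t>0$.
Differentiating in $t$, we see that they give the same integral to $1/(1+tu)$. So
their Stieltjes transforms agree, and $\mu_\infty=\mu_0$. Along the subsequence,
we then have $\int\min\{u,\kappa\}\,d\mu_j\to\int u\,d\mu_0$. Hence
$(\tr L)/n\to0$, a contradiction.
\hfill\qed

\end{document}
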